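# A short proof of local convergence for the semismooth Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Sun proved that Newton's method with Clarke's generalized Jacobian converges locally and superlinearly to a zero of a locally Lipschitzian map of $\mathbb R^n$, provided that the map is semismooth at the zero and every generalized Jacobian matrix there is nonsingular. The order is $1+p$ if the map is also $p$-order semismooth there. We prove this theorem directly from the original limit definition of semismoothness. Both rates come from one integration along almost every ray of an open cone. No nonsmooth mean value theorem is used, and the superlinear rate is obtained without directional derivatives.

*Key words:* Newton's method, semismoothness, generalized Jacobian, superlinear convergence.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitzian, with generalized Jacobian $\partial F$ in the sense of Clarke [1]. The iteration

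$$x^{k+1}=x^k-V_k^{-1}F(x^k),\qquad V_k\in\partial F(x^k), \tag{1.1}$$

for solving $F(x)=0$ was studied by Kummer [7] and by Qi and Sun [9]. The main result of [9], its Theorem 3.2, gives local superlinear convergence to a zero $x^*$ when $F$ is semismooth at $x^*$ and all matrices in $\partial F(x^*)$ are nonsingular.

Semismoothness, a notion due to Mifflin [8] for real-valued functions, asks that certain limits exist, one for each direction. The convergence proof needs something else, namely the uniform estimate

$$F(x^*+d)-F(x^*)-Vd=o(\|d\|),\qquad V\in\partial F(x^*+d),\quad d\to0. \tag{1.2}$$

Once (1.2) is known, a few classical lines finish the argument. Thus the work lies in deriving (1.2) from the limits. In [9] this is done by constructing the directional derivative and comparing it separately with $Vd$ and with the increment of $F$.

We obtain (1.2) in one step. Semismoothness controls the Jacobians on an *open* cone around each direction. We may therefore integrate along almost every ray of the cone and reach the other rays by continuity of $F$. Finitely many cones cover all directions.

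Section 2 contains this argument and its $p$-order form. In Section 3 we deduce the convergence theorem and compare the proof with earlier ones. Besides elementary compactness and convexity, we use three facts of real analysis (see [3]):

- Rademacher's theorem: a Lipschitzian map on an open subset of $\mathbb R^n$ is differentiable almost everywhere.
- Fubini's theorem: a Borel subset of a product of Euclidean spaces is null if and only if almost all of its sections, in either variable, are null.
- A Lipschitzian function of one real variable is the integral of its derivative.

## 2. Semismooth functions on cones of directions

In this section $F:\mathbb R^n\to\mathbb R^m$ is Lipschitzian with constant $L$ on an open ball $B$ centered at $x$. We use the Euclidean norm and its operator norm. Let $D_F$ be the set of points of $B$ where $F$ is differentiable, and let $JF$ be the Jacobian there. For $y\in B$,

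$$\partial F(y)=\operatorname{co}\Big\{\lim_{i\to\infty}JF(y_i):\ y_i\to y,\ y_i\in D_F\Big\}. \tag{2.1}$$

This set is nonempty and compact, being the convex hull of a nonempty compact set. Constant sequences show that $JF(y)\in\partial F(y)$ for $y\in D_F$.

The next two definitions are those of [9]. The function $F$ is *semismooth* at $x$ if the limit

$$\ell(u)=\lim_{\substack{V\in\partial F(x+th)\\ h\to u,\ t\downarrow0}}Vh \tag{2.2}$$

exists for every $u\in\mathbb R^n$. For $0<p\le1$, it is *$p$-order semismooth* at $x$ if the directional derivatives $F'(x;d)=\lim_{t\downarrow0}[F(x+td)-F(x)]/t$ exist and, for some $c>0$ and all sufficiently small $d$,

$$\|Vd-F'(x;d)\|\le c\|d\|^{1+p}\qquad\text{for all }V\in\partial F(x+d). \tag{2.3}$$

**Lemma 2.1.** *Let $U\subset\mathbb R^n$ be open, let $g:U\to\mathbb R^m$ be continuous, and let $\varepsilon,\delta>0$, with $x+\delta U\subset B$. Suppose that*

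$$\|Vh-g(h)\|\le\varepsilon\qquad\text{whenever } h\in U,\ \ 0<t\le\delta,\ \ V\in\partial F(x+th). \tag{2.4}$$

*Then, for the same $h$, $t$ and $V$,*

$$\|F(x+th)-F(x)-tVh\|\le2\varepsilon t. \tag{2.5}$$

**Proof.** By Rademacher's theorem, $B\setminus D_F$ lies in a Borel null set $N$. For each $s\in(0,\delta]$, the set of $h\in U$ with $x+sh\in N$ is null. By Fubini's theorem, almost every $h\in U$ therefore satisfies $x+sh\in D_F$ for almost every $s\in(0,\delta]$. For such an $h$, integrating the derivative of $s\mapsto F(x+sh)$ gives

$$F(x+th)-F(x)-tg(h)=\int_0^t\big[JF(x+sh)h-g(h)\big]\,ds .$$

The integrand has norm at most $\varepsilon$ by (2.4), so

$$\|F(x+th)-F(x)-tg(h)\|\le\varepsilon t. \tag{2.6}$$

These $h$ are dense in $U$, and the left side of (2.6) is continuous in $h$. Hence (2.6) holds for all $h\in U$. Adding $\|tg(h)-tVh\|\le\varepsilon t$ yields (2.5). $\square$

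**Theorem 2.2.** *The following estimates hold as $d\to0$, uniformly in $V\in\partial F(x+d)$.*

(i) *If $F$ is semismooth at $x$, then $F(x+d)-F(x)-Vd=o(\|d\|)$.*

(ii) *If $F$ is $p$-order semismooth at $x$, then $F(x+d)-F(x)-Vd=O(\|d\|^{1+p})$.*

**Proof.** (i) Fix $\varepsilon>0$. By (2.2), each unit vector $u$ has an open ball $U_u$ around it and a number $\delta_u>0$ for which the hypotheses of Lemma 2.1 hold with the constant function $g\equiv\ell(u)$. Finitely many of these balls cover the unit sphere. Let $\delta$ be the least of the corresponding $\delta_u$. For $0<\|d\|\le\delta$, take $t=\|d\|$ and $h=d/\|d\|$ in (2.5). This gives

$$\|F(x+d)-F(x)-Vd\|\le2\varepsilon\|d\|.$$

(ii) Take $g=F'(x;\cdot)$ and $U=\{h:\|h\|<2\}$. The function $g$ is positively homogeneous. It is also continuous, since $\|F(x+th)-F(x+th')\|/t\le L\|h-h'\|$ for small $t>0$. Let $d\ne0$ be small and put $\delta=\|d\|$. For $h\in U$, $0<t\le\delta$ and $V\in\partial F(x+th)$, we apply (2.3) to $th$ and divide by $t$:

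$$\|Vh-g(h)\|\le ct^p\|h\|^{1+p}\le4c\delta^p .$$

Thus Lemma 2.1 applies with $\varepsilon=4c\delta^p$. At $t=\delta$ and $h=d/\delta$ it gives

$$\|F(x+d)-F(x)-Vd\|\le8c\|d\|^{1+p}.\qquad\square$$

**Remark.** For semismooth $F$ and any $u$, inequality (2.6) with $g\equiv\ell(u)$ and $h=u$ shows that $F'(x;u)$ exists and equals $\ell(u)$. So the directional derivatives in (2.3) impose no further assumption on a semismooth function.

## 3. Local convergence of the nonsmooth Newton method

Now let $m=n$. The next proposition is standard [9, Proposition 3.1]. We include a proof to keep the paper self-contained.

**Proposition 3.1.** *Suppose that $F$ is Lipschitzian near $x^*$ and that every matrix in $\partial F(x^*)$ is nonsingular. Then there is $\sigma>0$ such that, for all $y$ near $x^*$, every $V\in\partial F(y)$ is nonsingular with $\|V^{-1}\|\le1/\sigma$.*

**Proof.** By compactness, there is $\sigma>0$ with $\|Wh\|\ge2\sigma\|h\|$ for all $W\in\partial F(x^*)$ and all $h$. Let $K$ be the closed convex set of matrices within distance $\sigma$ of $\partial F(x^*)$. Near $x^*$ the Jacobian is bounded, and its cluster values at $x^*$ lie in $\partial F(x^*)$. Hence $JF(y)\in K$ at every point of differentiability in some open ball around $x^*$. By (2.1), $\partial F(y)\subset K$ throughout that ball. Finally, every $V\in K$ satisfies $\|Vh\|\ge\sigma\|h\|$. $\square$

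**Theorem 3.2** (Qi and Sun). *Suppose that $F(x^*)=0$, that $F$ is Lipschitzian near $x^*$ and semismooth at $x^*$, and that every matrix in $\partial F(x^*)$ is nonsingular. Then there is $r>0$ such that, whenever $\|x^0-x^*\|\le r$ and however the $V_k$ are chosen, the iteration (1.1) is well defined and converges to $x^*$, with*

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

*If $F$ is also $p$-order semismooth at $x^*$, where $0<p\le 1$, then*

$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{1+p}).$$

**Proof.** Let $y=x^*+d$ be near $x^*$, let $V\in\partial F(y)$, and put $y^+=y-V^{-1}F(y)$. By Proposition 3.1, $y^+$ is defined and

$$\|y^+-x^*\|=\|V^{-1}[Vd-F(y)]\|\le\sigma^{-1}\|F(x^*+d)-F(x^*)-Vd\|. \tag{3.1}$$

By Theorem 2.2(i), the right side is $o(\|d\|)$ uniformly in $V$. Choose $r$ so small that, for $\|d\|\le r$, (3.1) holds and its right side is at most $\frac12\|d\|$. By induction, all iterates are defined and $\|x^k-x^*\|\le2^{-k}r$. The two rates now follow from (3.1) and the two parts of Theorem 2.2. $\square$

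We close by comparing this proof with earlier work. Proposition 3.1 and the estimate (3.1) are the usual ones. The simplification lies in Section 2.

The proof in [9] needs four statements in place of our Lemma 2.1 and Theorem 2.2:

1. $F'(x;\cdot)$ exists and equals the limit (2.2). This is their Proposition 2.1, proved with Clarke's mean value theorem, Carathéodory's theorem and a subsequence argument.
2. $F'(x;\cdot)$ is Lipschitzian (their Lemma 2.2(i)).
3. $Vd-F'(x;d)=o(\|d\|)$ uniformly (their Theorem 2.3, by a further subsequence argument).
4. $F(x+d)-F(x)-F'(x;d)=o(\|d\|)$, together with its $p$-order form. This is their (2.17), again from the mean value theorem. The first-order form also follows from Shapiro [10].

Our superlinear proof uses none of these. The $p$-order proof uses only the one-line observation in item 2.

Integration along almost every segment is Clarke's idea. It is the first half of his proof of the mean value theorem [1, Proposition 2.6.5]. The second half reaches the exceptional segments through the upper semicontinuity of $\partial F$. Our observation is that this half is unnecessary for semismooth functions, because the bound (2.4) already holds on an open set of directions.

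Integrating directly also removes a difficulty at the vertex of the cone. The mean value theorem on $[x,x+th]$ involves $\partial F(x)h$, which need not be close to $\ell(h)$. For $F(y)=|y|$, $x=0$ and $h=1$, these are $[-1,1]$ and $1$. An argument through that theorem must therefore cut off the endpoint and pass to a limit, whereas an integral ignores the endpoint. In fact, the proofs of Lemma 2.1 and Theorem 2.2 use only one property of $\partial F$: it contains $JF$ almost everywhere.

The very short convergence proofs in the later literature, such as that in [2], take an estimate of the type (1.2) as the hypothesis. They correspond to the step (3.1) alone. Gfrerer and Outrata [5, Corollary 3.8] do connect (1.2) with the limit definition, and they cite [9, Theorem 2.3] and [10] for this purpose. Equivalent forms of semismoothness are also treated in [4, Theorem 7.4.3], [6] and [11], although our step-by-step comparison is with [9] only. We know of no earlier proof of Theorem 3.2 from (2.2) that dispenses with both the mean value theorem and the preliminary construction of the directional derivative.
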